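# On the Limiting Bayes Risk of Stein's Truncated Estimator: A Short Proof

Claude

*Autonomous unpublished manuscript*

Suppose that $k$ normal means are drawn independently from a fixed prior and estimated under sum of squares error loss, the common sampling variance being known. Dey and Berger (1983) found the limiting Bayes risk improvement, per coordinate, of Stein's truncated shrinkage estimator when a fixed fraction $y>0$ of the coordinates is left untruncated. A simpler proof of their theorem is given here. By symmetry, the relevant expectation can be computed on the event that three specified observations have low rank, and on this event dominated convergence applies directly. The proof requires no moment conditions on the prior and covers every $0<y\le 1$.

KEY WORDS: Truncated Stein estimator; Bayes risk; Ranks; Dominated convergence.

## 1. INTRODUCTION

Let $X=(X_1,\ldots,X_k)'$ be an observation from $N_k(\theta,\sigma^2I)$, with $\sigma^2>0$ known, and consider estimation of $\theta$ under the loss $\sum_i(\delta_i-\theta_i)^2$. For $k\ge3$ the estimator of James and Stein (1961) dominates $\delta^0(X)=X$, but one very large coordinate of $\theta$ can remove nearly all of its advantage. Stein (1981) therefore capped the influence of the largest observations. Write $Z_j=|X_j|$, let $Z_{(1)}\le\cdots\le Z_{(k)}$ be the ordered values of $Z_1,\ldots,Z_k$, and let $\wedge$ denote minimum. For $3\le l\le k$, his estimator is

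$$
\delta_i^{(l)}(X)=X_i-\frac{(l-2)\sigma^2}{S_k}\,(Z_i\wedge Z_{(l)})\operatorname{sgn}X_i,
\qquad
S_k=\sum_{j=1}^k Z_j^2\wedge Z_{(l)}^2. \tag{1.1}
$$

The choice of $l$ can be guided by the Bayes risk as $k\to\infty$ with $l/k\to y>0$, the $\theta_i$ being independent draws from a fixed prior. Stein essentially obtained the limit for a normal prior, and Dey and Berger (1983, Theorem 2.1) obtained it for priors with arbitrarily heavy tails. The almost sure limit of $k/S_k$ is easy to find. The difficulty is to pass to expectations, since $k/S_k$ is unbounded.

Dey and Berger do this by splitting the expectation according to whether $Z_{(l)}^2$ exceeds a suitably small constant. They bound the singular part using the density of $Z_{(l)}$ and Stirling's approximation, and then let the constant tend to zero. Theirs is the only earlier proof for general priors known to me. It starts from the inequality $S_k\ge(k-l)Z_{(l)}^2$, so as written it does not reach the endpoint $y=1$ included in their statement.

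There are related results for untruncated averages of positive, independent and identically distributed variables. Creutzig, Müller-Gronbach, and Ritter (2006, Proposition 15) prove convergence of negative moments by integrating lower tail probabilities, assuming a finite mean and a power bound on the distribution function near zero. Daudel and Roueff (2024, Proposition 5) show that a negative moment is eventually bounded once it is finite for one sample size.

The proof given here also passes to a fixed sample size, namely three, and does so through an exact identity. It needs no splitting constant, no order statistic density, and no tail bound for $Z_{(l)}$ or $S_k$. Section 2 states the theorem and describes the idea. The Appendix contains the complete proof, which uses only the strong law of large numbers and the monotone and dominated convergence theorems.

## 2. THE LIMITING IMPROVEMENT IN BAYES RISK

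If the $\theta_i$ are independent with common distribution $\pi$, then the $X_i$ are unconditionally independent with density

$$
m(x)=\int\sigma^{-1}\varphi\big((x-t)/\sigma\big)\,d\pi(t), \tag{2.1}
$$

where $\varphi$ is the standard normal density. For every $\pi$, this density is bounded and everywhere positive. Throughout, $E$ and $P$ refer to an infinite sequence $X_1,X_2,\ldots$ of independent observations from $m$.

The quantity of interest is the difference of Bayes risks,

$$
r(\pi,\delta^0)-r(\pi,\delta^{(l)})=\sigma^4E\big[(l-2)^2/S_k\big] \tag{2.2}
$$

(Stein 1981; Dey and Berger 1983, eq. 2.2). This formula supplies the interpretation of the theorem and is not used in its proof.

The distribution function $G(z)=\int_{-z}^z m(x)\,dx$ of $Z_1$ is continuous and strictly increasing on $[0,\infty)$. Put $\alpha=G^{-1}(y)$ if $0<y<1$, and $\alpha=\infty$ if $y=1$. Since $P(Z_1>\alpha)=1-y$,

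$$
\mu_2\equiv E[Z_1^2\wedge\alpha^2]=\int_{-\alpha}^{\alpha}x^2m(x)\,dx+\alpha^2(1-y), \tag{2.3}
$$

the last term being omitted when $y=1$. For a prior symmetric about zero, the integral is $2\int_0^\alpha x^2m(x)\,dx$, which is the form used by Dey and Berger. The constant $\mu_2$ is positive, and it is finite if $y<1$. We set $1/\infty=0$.

**Theorem 2.1.** *Let $m$ be a bounded, everywhere positive density, such as (2.1) for any prior $\pi$. Let $0<y\le1$, and let $l=l(k)\le k$ be integers with $l/k\to y$, for instance the nearest integers to $yk$. Then*

$$
\lim_{k\to\infty}E\left|\frac{k}{S_k}-\frac1{\mu_2}\right|=0, \tag{2.4}
$$

*and consequently*

$$
\lim_{k\to\infty}k^{-1}E\left[\frac{(l-2)^2}{\sum_{j=1}^kX_j^2\wedge Z_{(l)}^2}\right]=\frac{y^2}{\mu_2}. \tag{2.5}
$$

*Proof.* See the Appendix.

Equation (2.5), with $\mu_2$ as in (2.3), is the conclusion of Dey and Berger's theorem.

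*Remark 1.* The sum $S_k$ does not depend on how the observations are labeled. Its distribution is therefore unchanged by conditioning on the event that $Z_1,Z_2,Z_3$ all have rank at most $l/2$, an event whose probability tends to $(y/2)^3>0$. On this event $k/S_k\le 2/\max(Z_1,Z_2,Z_3)^2$, and the bound is a single integrable variable, the same for every $k$. Three observations are used because $\|x\|^{-2}$ first becomes locally integrable in dimension three, a fact familiar from the James–Stein risk calculation.

*Remark 2.* Several ingredients come from Dey and Berger: proving almost sure convergence first, using the boundedness of $m$, and bounding $S_k$ below by a multiple of one squared order statistic. The identity (A.3) below is an instance of the classical independence of ranks and order statistics (see Hájek and Šidák 1967). The contribution here is its use in place of a lower tail estimate.

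## APPENDIX: PROOF OF THEOREM 2.1

Write $D_k=|k/S_k-1/\mu_2|$.

*Almost sure convergence.* Fix $0<a<\alpha$. Fix a finite $b>\alpha$ if $y<1$, and put $b=\infty$ if $y=1$. By the strong law, the fraction of $Z_1,\ldots,Z_k$ not exceeding $a$ tends to $G(a)<y$, so almost surely $Z_{(l)}>a$ for all large $k$. Likewise $Z_{(l)}\le b$ for all large $k$, because either $G(b)>y$ or $b=\infty$. The strong law for nonnegative variables, which allows an infinite mean, now gives

$$
E[Z_1^2\wedge a^2]\le\liminf_{k\to\infty}\frac{S_k}{k}\le\limsup_{k\to\infty}\frac{S_k}{k}\le E[Z_1^2\wedge b^2]
\quad\text{almost surely.}
$$

Let $a\uparrow\alpha$ and, if $y<1$, let $b\downarrow\alpha$, along sequences. Both outer terms tend to $\mu_2>0$. Hence

$$
D_k\to0\quad\text{almost surely.} \tag{A.1}
$$

*Convergence in mean.* Let $M=\max(Z_1,Z_2,Z_3)$ and $B=2\sup m$. Then $P(M\le z)=G(z)^3\le(Bz)^3$, so

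$$
EM^{-2}=\int_0^\infty P(M<t^{-1/2})\,dt\le1+B^3\int_1^\infty t^{-3/2}\,dt<\infty.
$$

Put $n=\lfloor l/2\rfloor$, take $k$ large enough that $n\ge3$, and let $A_k=\{M\le Z_{(n)}\}$. On $A_k$, each term $Z_{(i)}^2\wedge Z_{(l)}^2$ of $S_k$ with $i\ge n$ is at least $M^2$, and there are at least $k/2$ such terms. Thus

$$
D_k1_{A_k}\le 2M^{-2}+1/\mu_2. \tag{A.2}
$$

By (A.1), (A.2), and dominated convergence, $E[D_k1_{A_k}]\to0$.

Ties have probability zero, so exactly $\binom n3$ of the $\binom k3$ three-element sets $T\subseteq\{1,\ldots,k\}$ satisfy $\max_{j\in T}Z_j\le Z_{(n)}$. Since $D_k$ and $Z_{(n)}$ are symmetric functions of the independent, identically distributed variables $Z_1,\ldots,Z_k$, the integral of $D_k$ over the event $\{\max_{j\in T}Z_j\le Z_{(n)}\}$ is the same for every $T$. Summing over $T$ yields

$$
\binom n3\,ED_k=\binom k3\,E[D_k1_{A_k}]. \tag{A.3}
$$

Because $\binom k3\big/\binom n3\to(2/y)^3<\infty$, it follows that $ED_k\to0$, which is (2.4). In particular $E[k/S_k]\to1/\mu_2$, and multiplication by $(l-2)^2/k^2\to y^2$ gives (2.5). ∎
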